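\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lb}{\ell_{\mathrm{ball}}}
\newcommand{\ls}{\ell_{\mathrm{line}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The speed limit of open-loop stabilization\\ for fractional heat equations}
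\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional heat equations of order $\sigma\in(0,1]$ can be stabilized from thick sets at any exponential rate, but in general they are not null-controllable. We ask how fast a single controlled trajectory can decay. In $L_p(\R^d)$, $p\in[1,\infty)$, and for thick control sets which miss a ball, the best decay available for all initial states is of the form $\exp(-ct^{1/(1-\sigma)})$ if $\sigma<1$ and $\exp(-\e^{ct})$ if $\sigma=1$. For $p\in(1,\infty)$ we find the supremum of the attainable constants $c$ for every thick subset of the line, and for complements of uniformly separated balls in any dimension. On the line it depends only on the scale at which the set becomes thick, and not on its density. For $d\ge2$ and $\sigma<1$ we show that the density does matter.
\\[1ex]
\textbf{Mathematics Subject Classification (2020).} 93D20, 93B05, 93B07, 35R11, 47D06.
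\\[1ex]
\textbf{Keywords.} Open-loop stabilizability, super-exponential decay, fractional Laplacian, thick sets, observability estimate
\end{abstract}

\section{Introduction}

Let $\sigma\in(0,1]$, $p\in[1,\infty)$, $A=(-\Delta)^{\sigma/2}$ in $L_p(\R^d)$, and let $E\subset\R^d$ be a Borel set. This paper is about the system
\begin{equation}\label{eq:system}
\dot x(t)=-Ax(t)+\1_Eu(t),\qquad t>0,\qquad x(0)=x_0\in L_p(\R^d).
\end{equation}
The set $E$ is called thick if $\inf_y|E\cap B(y,R)|>0$ for some $R>0$. In this case every exponential rate of decay can be reached by a suitable control, whereas extinction in finite time is in general impossible. We ask where the boundary between these two behaviours lies. The answer involves the functions
\begin{equation}\label{eq:Phi}
\Phi_L(t)=\begin{cases}
(1-\sigma)\bigl(\tfrac{2\sigma}{L}\bigr)^{\frac{\sigma}{1-\sigma}}\bigl(t\cos\tfrac{\pi\sigma}{2}\bigr)^{\frac1{1-\sigma}}&\text{if }\sigma<1,\\[1ex]
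\e^{\pi t/L}&\text{if }\sigma=1,
\end{cases}
\end{equation}
where $L>0$ is a length. Suppose that $d=1$ and $p\in(1,\infty)$, and let $\ell$ be the infimum of all $L$ with $\inf_y|E\cap(y,y+L)|>0$. For a periodic union of intervals this is the length of the largest gap. We prove that state and control can be made to decay like $\e^{-\Phi_L(t)}\|x_0\|$ for all $x_0$ if $L>\ell$, and that this is impossible if $L<\ell$. For example, the threshold is $\exp(-t^2/(4\ell))$ for $\sigma=1/2$ and $\exp(-\e^{\pi t/\ell})$ for the half-heat equation.

For $p=2$, thickness is equivalent to stabilizability \cite{HWW21} and to rapid stabilizability \cite{AM21}, see also \cite{LWXY20}. Egidi, Gallaun, Seifert and Tautenhahn \cite{EGST21} obtained open-loop stabilizability in $L_p(\R^d)$ from an abstract criterion in Banach spaces. Our question comes from their Remark~3.3(a), where the error in a weak observability inequality in time $T$ is super-exponentially small in $T$. A bound of the same order follows by optimizing the feedback estimates of \cite{AM21}. In both cases the control depends on $T$, the constants depend on those of the Logvinenko--Sereda theorem, and no converse is given. Recent work on optimal prefactors in rapid stabilization, such as \cite{HQW26} for Schr\"odinger equations, likewise treats one rate at a time. On the negative side, null-controllability from sets which miss a ball fails for $\sigma<1$, and for $\sigma=1$ in dimension one \cite{Koe17,Koe20,Lis20}. The null-controllable states of the half-heat equation on the circle are studied in \cite{HK25}, and null-controllability from sets which are sufficiently thick at all scales is shown in \cite{AK22}. These results concern finite times. We are not aware of an earlier bound on the speed of decay in infinite time.

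In Section~\ref{sec:profiles} we introduce decay profiles for systems in Banach spaces. A routine variant of the iteration of Lebeau and Robbiano \cite{LR95} gives the profile $\Phi_L$ for some large $L$. The remaining sections determine which $L$ are possible. Section~\ref{sec:duality} relates profiles to an observability inequality for the backward evolution.

In Section~\ref{sec:necessary} we show that a trajectory can decay like $\e^{-\Phi_L}$ only if its initial state is real analytic near the centre of every uncontrolled ball of diameter larger than $L$. In Section~\ref{sec:sufficient} we show, for $p\in(1,\infty)$, that this decay is attained if $E$ occupies a fixed fraction of all line segments of some length less than $L$. This is a measurable form of the geometric control condition of \cite{BLR92}. The size of the fraction does not affect the exponent.

Section~\ref{sec:thick} combines the two bounds in our main result, Theorem~\ref{thm:main}. They coincide on the line and for complements of uniformly separated balls. For $d\ge2$ and $\sigma<1$ we also show that the size of the holes alone does not determine the threshold.

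\section{Decay profiles in Banach spaces}\label{sec:profiles}

In this section $X,U$ are Banach spaces, $-A$ is the generator of an arbitrary $C_0$-semigroup $(S_t)_{t\ge0}$ on $X$, and $B\in\mathcal L(U,X)$. Solutions of $\dot x=-Ax+Bu$ are understood in the mild sense.

\begin{definition}
Let $\Phi\colon[0,\infty)\to[0,\infty)$. The system \emph{admits the profile $\Phi$} if there is $M\ge1$ such that for every $x_0\in X$ there is a measurable control $u$ with
\[
\|x(t)\|+\|u(t)\|\le M\e^{-\Phi(t)}\|x_0\|\qquad(t\ge0).
\]
\end{definition}

\begin{remark}
A system which admits a profile $\Phi_L$ is cost-uniformly open-loop stabilizable in the sense of \cite{EGST21} with respect to every $L_r((0,\infty);U)$, and one control serves for all exponential rates. The function $\Phi_L(t)$ is convex in $t$ and non-increasing in $L$. For $\sigma<1$ we have
\begin{equation}\label{eq:Legendre}
\Phi_L(t)=\sup_{r\ge0}\bigl(tr^\sigma\cos\tfrac{\pi\sigma}{2}-\tfrac L2r\bigr).
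\end{equation}
\end{remark}

\begin{proposition}\label{prop:abstract}
Let $\sigma\in(0,1]$ and $d_0,d_1,d_2,d_3>0$. Assume that for all large $\lambda$ there is $P_\lambda\in\mathcal L(X')$ such that for all $x'\in X'$ and $t>0$
\[
\|P_\lambda x'\|\le d_0\e^{d_1\lambda}\|B'P_\lambda x'\|\quad\text{and}\quad
\|(\id-P_\lambda)S_t'x'\|\le d_2\e^{-d_3\lambda^\sigma t}\|x'\|.
\]
Then the system admits the profile $\Phi_L$ for some $L>0$.
\end{proposition}

\begin{proof}
By \cite[Proposition 3.1]{EGST21} with $\delta=1/2$ and the duality in \cite[Theorem 2.8]{EGST21}, there is $C$ with the following property. For large $\lambda$, $T\ge1$ and $x_0\in X$ there is $u\in L_\infty((0,T);U)$ with
\[
\|u\|_\infty\le C\e^{d_1\lambda+CT}\|x_0\|,\qquad \|x(T)\|\le C\e^{d_1\lambda+CT-d_3\lambda^\sigma T/2}\|x_0\|.
\]
Put $d_4=d_1+1$, $K=1+10d_4/d_3$ and $T(\lambda)=K\lambda^{1-\sigma}$. Since $T(\lambda)=o(\lambda)$, there is $\lambda_0\ge2$ such that for $\lambda\ge\lambda_0$ we get $\|x(t)\|+\|u(t)\|\le\e^{d_4\lambda}\|x_0\|$ on $[0,T(\lambda)]$ and $\|x(T(\lambda))\|\le\e^{-4d_4\lambda}\|x_0\|$.

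We use these controls one after the other, with $\lambda_n=2^n\lambda_0$ on $[t_n,t_{n+1})$, where $t_0=0$ and $t_{n+1}=t_n+T(\lambda_n)$. For $n\ge1$ this gives $\|x(t_n)\|\le\e^{-2d_4\lambda_n}\|x_0\|$, hence $\|x(t)\|+\|u(t)\|\le\e^{-d_4\lambda_n}\|x_0\|$ on $[t_n,t_{n+1})$. We have $t_{n+1}\le C\lambda_n^{1-\sigma}$ if $\sigma<1$ and $t_{n+1}=K(n+1)$ if $\sigma=1$. In both cases $\Phi_L(t_{n+1})\le d_4\lambda_n$ for all $n$ if $L$ is large.
\end{proof}

\begin{remark}\label{rem:thick}
Let $E$ be thick and $p\in[1,\infty)$. By \cite[Propositions 4.2 and 4.3]{EGST21}, the two assumptions hold for \eqref{eq:system} with smooth frequency cut-offs $P_\lambda$. The first one is the Logvinenko--Sereda theorem in the form of \cite{Kov01}. The same applies to all fractional powers of elliptic operators in \cite[Section 4]{EGST21} whose order $\sigma$ is at most one.
\end{remark}

\section{Fourier multipliers and duality}\label{sec:duality}

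From now on we consider \eqref{eq:system}. Thus $A=|D|^\sigma$ with $D=-\ii\nabla$, and $S_t=\e^{-tA}$ is the convolution with a probability density. Controls are extended by zero outside $E$. Let $q$ be the exponent conjugate to $p$. We write $\|\cdot\|$ for the norm of $L_q(\R^d)$, $\|\cdot\|_F$ for that of $L_q(F)$, and $\langle\cdot,\cdot\rangle$ for the bilinear pairing. Constants $C$ may change from line to line.

Let $W=\F L_1(\R^d)$ be the Wiener algebra. Its norm is invariant under dilations, dominates the norm of the multiplier $m(D)$ on every Lebesgue space, and satisfies $\|m\|_W\le C\|m\|_{H^d}$. A dyadic decomposition at the origin shows that $|\xi|^\tau$ is locally in $W$ for $\tau>0$. Hence so is $\e^{\zeta|\xi|^\tau}$ for $\zeta\in\C$. A function which is locally in $W$, and which decays rapidly at infinity together with its derivatives, belongs to $W$. We use this without comment, also for families depending on a parameter in a compact set.

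Let $\PW$ be the space of all $f\in L_q(\R^d)$ with compactly supported Fourier transform. For $f\in\PW$ the maps $\zeta\mapsto\e^{\zeta A}f$ and $\zeta\mapsto\e^{\zeta|D|}f$ are entire $L_q$-valued functions of exponential type with values in $\PW$.

\begin{lemma}\label{lem:cutoff}
Let $\theta\in(0,1)$. There is an even $\chi\in C_c^\infty(B(0,1))$ with $\chi=1$ near $0$ such that $P_\lambda=\chi(D/\lambda)$ satisfies, in the operator norm of every Lebesgue space,
\[
\|\e^{tA}P_\lambda\|\le C\e^{\lambda^\sigma t},\qquad\|(\id-P_\lambda)S_t\|\le C\e^{-\theta\lambda^\sigma t}\qquad(\lambda>0,\ t\ge0).
\]
\end{lemma}

\begin{proof}
By scaling let $\lambda=1$. Choose $\chi=1$ on $\{|\xi|^\sigma\le\theta'\}$ with $\theta'\in(\theta,1)$. The second bound is clear for $t\le1$. For $t\ge1$ it follows from $\|(1-\chi)\e^{-t|\xi|^\sigma}\|_{H^d}\le Ct^d\e^{-\theta't}$. Now take $\chi_1\in C_c^\infty(B(0,1))$ with $0\le\chi_1\le1$ and $\chi_1\chi=\chi$, and put $m=|\xi|^\sigma\chi_1$. The spectral radius of $\e^m$ in $W\oplus\C$ is $\sup\e^m<\e$. Thus $\|\chi\e^{tm}\|_W\le C\e^t$.
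\end{proof}

\begin{proposition}\label{prop:duality}
Let $p\in(1,\infty)$ and $L>0$. If \eqref{eq:system} admits the profile $\Phi_L$, then there is $C$ such that
\begin{equation}\label{eq:obs}
\|f\|\le C\int_0^\infty\e^{-\Phi_L(t)}\|\e^{tA}f\|_E\dd t\qquad(f\in\PW).
\end{equation}
Conversely, \eqref{eq:obs} implies that \eqref{eq:system} admits the profile $\Phi_{L'}$ for every $L'>L$.
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_L$. For $f\in\PW$, Duhamel's formula gives
\[
\langle x(t),\e^{tA}f\rangle=\langle x_0,f\rangle+\int_0^t\langle u(\tau),\e^{\tau A}f\rangle\dd\tau .
\]
If the profile is admitted, the left-hand side tends to zero as $t\to\infty$. Taking the supremum over $\|x_0\|_{L_p}\le1$ yields \eqref{eq:obs}.

Assume \eqref{eq:obs} and let $\|x_0\|_{L_p}=1$. The Hahn--Banach theorem in $L_1((0,\infty);L_q(E))$ provides $u$ with $\|u(t)\|_{L_p}\le C\e^{-\Phi(t)}$ and $\langle x_0,f\rangle=-\int_0^\infty\langle u(\tau),\e^{\tau A}f\rangle\dd\tau$ for all $f\in\PW$. Consequently
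\[
P_\lambda x(t)=-\int_t^\infty\e^{(\tau-t)A}P_\lambda u(\tau)\dd\tau .
\]
For $t\ge1$ we apply Lemma~\ref{lem:cutoff} with $\lambda^\sigma=\theta\Phi'(t)$. By convexity, $\Phi(\tau)\ge\Phi(t)+\Phi'(t)(\tau-t)$ for all $\tau\ge0$, and $\Phi'(t)\ge\Phi'(1)>0$. This gives $\|P_\lambda x(t)\|_{L_p}\le C\e^{-\Phi(t)}$ and, by Duhamel's formula,
\[
\|(\id-P_\lambda)x(t)\|_{L_p}\le C\e^{-\theta^2\Phi'(t)t}+C\int_0^t\e^{-\theta^2\Phi'(t)(t-\tau)-\Phi(\tau)}\dd\tau\le C(1+t)\e^{-\theta^2\Phi(t)}.
\]
For $\theta$ close to $1$ the last term is at most $C\e^{-\Phi_{L'}(t)}$. For $t\le1$ the required bound is clear.
\end{proof}

In the sequel $P_\lambda$ denotes the cut-off from Lemma~\ref{lem:cutoff} with $\theta=1/2$.

\section{A necessary condition for fast decay}\label{sec:necessary}

The following theorem concerns a single trajectory and needs no decay of the control.

\begin{theorem}\label{thm:limit}
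Let $p\in[1,\infty)$, $0<L<2R$ and $E=\R^d\setminus B(0,R)$. Let $x$ solve \eqref{eq:system} with $u\in L_{1,\mathrm{loc}}([0,\infty);L_p(E))$, and assume $\|x(t)\|_{L_p}\le C\e^{-\Phi_L(t)}$ for all $t\ge0$. Then $x_0$ is real analytic in $B(0,R-L/2)$.
\end{theorem}

\begin{proof}
After a translation and a reduction of $R$, it suffices to prove analyticity near $0$. Choose $L/2<\rho_0<\rho_1<\rho_2<R$ and $\eta>0$ with $2\eta<\min\{\rho_1-\rho_0,R-\rho_2\}$. Let $\varphi\in C_c^\infty(B(0,R))$ equal $1$ on $B(0,\rho_2+2\eta)$, and let $|y|<\eta$. All estimates below are uniform in $y$.

(i) We construct backward solutions. For $N\in\N$ and $\re\lambda\ge0$ put $a_N(\lambda)=1$ if $\sigma<1$, and
\[
a_N(\lambda)=\frac{\Gamma(N+1)N^{\lambda/k}}{\Gamma(N+1+\lambda/k)},\qquad k=\frac{\pi}{2\rho_0}<\frac\pi L,
\]
if $\sigma=1$. Then $a_N\to1$ pointwise as $N\to\infty$. For $\sigma=1$ and $\mu,t\ge0$ we have
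\begin{equation}\label{eq:aN}
0<a_N(\mu)\le1,\qquad a_N(\mu)\e^{t\mu}\le N!\exp(N\e^{kt}),\qquad|a_N(\lambda)|\le a_N(\re\lambda)\e^{\rho_0|\im\lambda|}.
\end{equation}
The first bound follows from the logarithmic convexity of $\Gamma$. The second follows from $\Gamma(N+1+b)\ge\Gamma(1+b)\ge w^b\e^{-w}$ for $b\ge0$, $w>0$. The third follows from
\[
\frac{\Gamma(b)^2}{|\Gamma(b+\ii s)|^2}=\prod_{j\ge0}\Bigl(1+\frac{s^2}{(b+j)^2}\Bigr)\le\frac{\sinh\pi s}{\pi s}\le\e^{\pi|s|}\qquad(b\ge1).
\]
For $\zeta>1$ we define
\[
f_t(\lambda)=\lambda^2a_N(\lambda)\e^{t\lambda^\sigma-\zeta\lambda},\qquad v(t)=\bigl(\F^{-1}f_t(|\cdot|)\bigr)(\cdot-y).
\]
All derivatives of $v(t)$ lie in $L_1\cap C_0$, and $\partial_tv=Av$. Let $\Psi=\Phi_{2\rho_0}$ if $\sigma<1$ and $\Psi=0$ if $\sigma=1$, so that $\e^{\Psi-\Phi_L}$ is integrable. From \eqref{eq:Legendre} and \eqref{eq:aN} we get, for $\re\lambda\ge0$ and $r\in\R$,
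\begin{equation}\label{eq:ft}
|f_t(\lambda)|\le C_{N,t}|\lambda|^2\e^{-\frac12\re\lambda+\rho_0|\im\lambda|},\qquad
|a_N(\ii r)\e^{t(\ii r)^\sigma}|\le\e^{\Psi(t)+\rho_0|r|}.
\end{equation}
Moreover, $\|v(T)\|_{L_\infty}\le C\sup_{\mu\ge0}a_N(\mu)\e^{T\mu^\sigma-(\zeta-1)\mu}$. If $\zeta$ is large, which we assume until step (iv), this is $o(\e^{\Phi_L(T)})$ as $T\to\infty$, for every $N$. For $\sigma=1$ this holds because $k<\pi/L$.

(ii) We represent $v(t)$ away from $y$. The kernel of $(z^2-\Delta)^{-1}$ is
\[
G_z(w)=(2\pi)^{-d/2}(z/|w|)^{d/2-1}K_{d/2-1}(z|w|),
\]
with the modified Bessel function $K_{d/2-1}$. For fixed $w\ne0$ it is holomorphic in $\re z>0$ and continuous up to the imaginary axis outside $z=0$. It is $O(1/|z|)$ at zero and $O(|z|^d\e^{-|w|\re z})$ at infinity. Fourier inversion for radial functions reads
\[
v(t)(y+w)=\frac1{\pi\ii}\int_0^\infty f_t(\lambda)\bigl(G_{-\ii\lambda}(w)-G_{\ii\lambda}(w)\bigr)\lambda\dd\lambda .
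\]
For $|w|>\rho_0$, the first bound in \eqref{eq:ft} allows us to rotate the path to $\ii(0,\infty)$ in the first term and to $-\ii(0,\infty)$ in the second. With $g_r=(1-\varphi)G_{|r|}(\cdot-y)$ we obtain
\begin{equation}\label{eq:rep}
(1-\varphi)v(t)=\frac\ii\pi\int_\R f_t(\ii r)\,g_r\,r\dd r .
\end{equation}
The Gauss kernel $H_\tau$ satisfies $\|(1-\varphi)H_\tau(\cdot-y)\|_{W^{2,q}}\le C\e^{-\rho_2^2/(4\tau)}$ for all $\tau>0$. Since $G_{|r|}=\int_0^\infty\e^{-r^2\tau}H_\tau\dd\tau$ and $(\rho_1/\rho_2)^2r^2\tau+\rho_2^2/(4\tau)\ge\rho_1|r|$, it follows that
\begin{equation}\label{eq:gr}
\|g_r\|+\|Ag_r\|\le C\|g_r\|_{W^{2,q}}\le Cr^{-2}\e^{-\rho_1|r|}.
\end{equation}
In particular, \eqref{eq:rep} and its derivative in $t$ converge in the Sobolev space $W^{2,q}(\R^d)$.

(iii) We test \eqref{eq:system} with $\varphi v$, which vanishes on $E$. As $\partial_tv=Av$, this gives
\[
\langle x_0,v(0)\rangle=\langle x(T),\varphi v(T)\rangle+\langle x_0,(1-\varphi)v(0)\rangle+\int_0^T\bigl\langle x(t),(\partial_t-A)\bigl((1-\varphi)v(t)\bigr)\bigr\rangle\dd t .
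\]
By (i), the first term on the right tends to zero as $T\to\infty$. Inserting \eqref{eq:rep} we find
\[
\langle x_0,v(0)\rangle=\int_\R\e^{-\ii\zeta r}a_N(\ii r)b(r,y)\dd r,
\]
where
\[
b(r,y)=-\frac{\ii r^3}{\pi}\Bigl(\langle x_0,g_r\rangle+\int_0^\infty\e^{t(\ii r)^\sigma}\bigl\langle x(t),((\ii r)^\sigma-A)g_r\bigr\rangle\dd t\Bigr).
\]
By \eqref{eq:ft} and \eqref{eq:gr} all integrals converge absolutely, and $|a_N(\ii r)b(r,y)|\le C\e^{-2\eta|r|}$ uniformly in $N$.

Let $N\to\infty$. By dominated convergence, $v(0)$ tends uniformly to the kernel of $|D|^2\e^{-\zeta|D|}$ centred at $y$. By \eqref{eq:rep} it also converges in $L_q$. Hence the Poisson extension $h(\zeta,\cdot)=\e^{-\zeta|D|}x_0$ satisfies
\begin{equation}\label{eq:Poisson}
\partial_\zeta^2h(\zeta,y)=\int_\R\e^{-\ii\zeta r}b(r,y)\dd r,\qquad|b(r,y)|\le C\e^{-2\eta|r|}.
\end{equation}

(iv) Both sides of the identity in \eqref{eq:Poisson} are real analytic in $\zeta>0$, so it holds for all $\zeta>0$. Since $\partial_\zeta^2h=-\Delta h$, differentiation gives $|\Delta^nh(\zeta,y)|\le C^n(2n)!$ for $n\ge1$, $\zeta>0$ and $|y|<\eta$. Letting $\zeta\to0$, we see that the distributions $\Delta^nx_0$ obey the same bounds on $B(0,\eta)$. Therefore
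\[
\sum_{n\ge0}\frac{\zeta^{2n}}{(2n)!}(-\Delta)^nx_0
\]
converges in $L_1(B(0,\eta))$, uniformly for small real $\zeta$. The sum is harmonic in $(\zeta,y)$ in the sense of distributions, and hence real analytic. Its value at $\zeta=0$ is $x_0$.
\end{proof}

\begin{remark}
A trajectory which reaches zero in finite time, and is left there, satisfies the decay assumption for every $L$. Thus, for all $d$ and $\sigma\in(0,1]$, null-controllable initial states of \eqref{eq:system} are real analytic outside $\overline E$. Compare \cite{Koe20,Lis20,HK25}.
\end{remark}

\section{A sufficient condition for fast decay}\label{sec:sufficient}

In this section $p\in(1,\infty)$, and we assume that there are $\rho,\gamma>0$ with
\begin{equation}\label{eq:GCC}
\frac1{2\rho}\int_{-\rho}^\rho\1_E(y+s\nu)\dd s\ge\gamma\qquad(y\in\R^d,\ |\nu|=1).
\end{equation}

\begin{theorem}\label{thm:sufficient}
Let $p\in(1,\infty)$ and assume \eqref{eq:GCC}. Then \eqref{eq:system} admits the profile $\Phi_L$ for every $L>2\rho$.
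\end{theorem}

The proof rests on four lemmas. The first one replaces $E$ by a union of cubes at an arbitrarily small exponential cost. This is the reason why $\gamma$ does not appear in the result. We combine the inequalities of Remez and Bernstein in the spirit of \cite{Kov01}.

\begin{lemma}\label{lem:transfer}
The set $E$ is thick. For every $\varepsilon>0$ there are $\delta,C>0$ and a thick set $\omega\subset\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] For all $y\in\R^d$ and $|\nu|=1$ there is $s\in[-\rho,\rho]$ with $B(y-s\nu,\delta)\subset\omega$.
\item[(b)] For all $f\in\PW$, $\lambda>0$ and $0\le h\le\lambda^{1-\sigma}$ we have
\[
\|f\|_\omega\le C\e^{\varepsilon\lambda}\bigl(\|f\|_E+\e^{-\lambda^\sigma h/2}\|\e^{hA}f\|\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma'=4^{-d}|B(0,1)|\gamma$ and $\Lambda=8d/\gamma'$, and choose $\delta>0$ with $\varepsilon\ln(1/(4d\delta))\ge2\ln\Lambda$. Call a cube $Q_j=\delta j+[-2\delta,2\delta]^d$, $j\in\Z^d$, good if $|E\cap Q_j|\ge\gamma'|Q_j|$, and let $\omega$ be the union of the good cubes. Averaging \eqref{eq:GCC} over $B(y,\delta)$, we find $s\in[-\rho,\rho]$ such that $E$ has density at least $\gamma$ in $B(y-s\nu,\delta)$. This ball lies in some $Q_j$, which is then good. This proves (a) and the thickness of $E$ and $\omega$.

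The Remez inequality of \cite{BG73} states that $\sup_Q|P|\le(4d|Q|/|F|)^n\sup_F|P|$ for a cube $Q$, a subset $F\subset Q$ of positive measure and a polynomial $P$ of degree at most $n$. Let $Q_j$ be good, and let $F$ be the part of $E\cap Q_j$ on which $|P|^q$ is at most twice its mean over $E\cap Q_j$. Then $|F|\ge\gamma'|Q_j|/2$, and we obtain $\|P\|_{Q_j}\le\Lambda^{n+1}\|P\|_{E\cap Q_j}$.

Let $g=P_\lambda f$, $n=\lfloor\varepsilon\lambda/\ln\Lambda\rfloor$ and $H=\sum_{|\alpha|>n}(4\delta)^{|\alpha|}|\partial^\alpha g|/\alpha!$. Bernstein's inequality $\|\partial^\alpha g\|\le\lambda^{|\alpha|}\|g\|$ gives
\[
\|H\|\le(4d\delta)^{n+1}\e^\lambda\|g\|\le\e^{-\lambda}\|g\|.
\]
Let $P$ be the Taylor polynomial of degree $n$ of the entire function $g$ at a point of $Q_j$ where $H^q$ does not exceed its mean over $Q_j$. Then $\|g-P\|_{Q_j}\le\|H\|_{Q_j}$, and therefore $\|g\|_{Q_j}\le\Lambda^{n+1}(\|g\|_{E\cap Q_j}+2\|H\|_{Q_j})$. The cubes have bounded overlap, so summation yields
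\[
\|g\|_\omega\le C\e^{\varepsilon\lambda}\bigl(\|g\|_E+\e^{-\lambda}\|g\|\bigr).
\]
Now (b) follows from $\|f-g\|\le C\e^{-\lambda^\sigma h/2}\|\e^{hA}f\|$, $\|g\|\le C\|\e^{hA}f\|$ and $\lambda^\sigma h\le\lambda$.
\end{proof}

The second lemma is a form of the high-frequency observability of waves under geometric control, cf.\ \cite{BLR92}. We can afford a loss of derivatives, which permits a direct proof in $L_q$. Let $J=(1-\Delta)^{-(d+1)/2}$.

\begin{lemma}\label{lem:wave}
Let $\omega$ satisfy Lemma~\ref{lem:transfer}(a). Then there are a finite set $\Sigma\subset[-\rho,\rho]$ and $C,\lambda_0>0$ such that
\[
\|Jg\|\le C\sum_{s\in\Sigma}\|\e^{\ii s|D|}g\|_\omega+C\|P_{\lambda_0}g\|\qquad(g\in\PW).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be $\delta/2$-dense in $[-\rho,\rho]$. Choose a finite smooth partition of unity $1=\psi_0+\sum_{m\ge1}\psi_m$ with $\psi_0\in C_c^\infty(\R^d)$ as follows. For $m\ge1$, the function $\psi_m$ vanishes near $0$, is homogeneous of degree zero for large $|\xi|$, and is supported where $|\xi/|\xi|-\nu_m|\le\delta/(8\rho)$ for a unit vector $\nu_m$. For $s\in\Sigma$ the kernel
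\[
K_{m,s}=\F^{-1}\bigl(\psi_m(\xi)(1+|\xi|^2)^{-(d+1)/2}\e^{-\ii s|\xi|}\bigr)
\]
is bounded, and $\psi_m(D)Jg=K_{m,s}*\e^{\ii s|D|}g$. If $|w-s\nu_m|\ge\delta/4$, the gradient of the phase $w\cdot\xi-s|\xi|$ has length at least $|w-s\nu_m|/2$ on the support of $\psi_m$. Integration by parts shows that $K_{m,s}(w)$ is smooth in this region and decays rapidly with all derivatives. Hence $K_{m,s}=K^0_{m,s}+K^1_{m,s}$, where $K^0_{m,s}$ is bounded and supported in $B(s\nu_m,\delta/2)$, and $K^1_{m,s}$ is a Schwartz function.

For every $y$ and $m$ there is $s\in\Sigma$ with $B(y-s\nu_m,\delta/2)\subset\omega$. Thus, pointwise,
\[
|\psi_m(D)Jg|\le\sum_{s\in\Sigma}\Bigl(|K^0_{m,s}|*|\1_\omega\e^{\ii s|D|}g|+|K^1_{m,s}*\e^{\ii s|D|}g|\Bigr).
\]
Each of the finitely many functions $K^1_{m,s}*\e^{\ii s|D|}g$ and $\psi_0(D)Jg$ has the form $\kappa*Jg$ with a fixed $\kappa\in L_1(\R^d)$. We have
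\[
\|\kappa*Jg\|\le\|\kappa-P_\lambda\kappa\|_{L_1}\|Jg\|+C\|P_\lambda g\|,
\]
and $\|\kappa-P_\lambda\kappa\|_{L_1}\to0$ as $\lambda\to\infty$. We sum over $m$ and choose $\lambda_0$ so large that the terms containing $\|Jg\|$ can be absorbed.
\end{proof}

The third lemma will remove error terms of size $\|f\|$.

\begin{lemma}\label{lem:absorb}
Let $F\subset\R^d$ be thick and $a,\varepsilon>0$. Then there is $C$ such that
\[
\|f\|\le C\int_0^1\|\e^{tA}f\|_F\dd t+\varepsilon\|J\e^{a|D|}f\|\qquad(f\in\PW).
\]
\end{lemma}

\begin{proof}
Let $Q$ be an open cube centred at $0$ all of whose translates meet $F$ in measure at least $m>0$. Put $Q^*=2Q+\ii B(0,a/2)\subset\C^d$. For every $\varepsilon'>0$ there is $C$ such that
\[
\|g\|_Q\le C\|g\|_G+\varepsilon'\|g\|_{L_q(Q^*)}
\]
for all $g$ holomorphic on $Q^*$ and all $G\subset Q$ with $|G|\ge m$. Otherwise there are $g_n$, bounded in $L_q(Q^*)$, and sets $G_n$ with $\|g_n\|_Q=1$ and $\|g_n\|_{G_n}\to0$. By Montel's theorem a subsequence converges uniformly on $Q$ to a holomorphic $g$ with $\|g\|_Q=1$. Along it $\|g\|_{G_n}\to0$. This is impossible, because the real zeros of $g$ form a null set.

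Summing over a tiling by translates of $Q$, we get for $g\in\PW$
\[
\|g\|\le C\|g\|_F+C_0\varepsilon'\sup_{|w|<a/2}\|g(\cdot+\ii w)\|,
\]
with $C_0$ independent of $\varepsilon'$. We apply this to $g=\e^{tA}f$, $t\in[0,1]$, and note that $\|f\|\le\|g\|$. The functions $(1+|\xi|^2)^{(d+1)/2}\e^{t|\xi|^\sigma-w\cdot\xi-a|\xi|}$ are bounded in $W$, so the supremum is at most a fixed multiple of $\|J\e^{a|D|}f\|$. Integration in $t$ finishes the proof.
\end{proof}

The last lemma expresses waves through the backward evolution. The idea of such a transmutation, for the classical heat equation, is due to Ervedoza and Zuazua \cite{EZ11}. Our kernel is a Wright function, and the computation is that of Hankel's integral for the Mittag-Leffler function. The value of $a$ is chosen so that the decay of the kernel matches Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:ML}
Let $\sigma<1$, $L>2\rho$, $a=\rho\tan(\pi\sigma/2)$ and $\zeta=a+\ii s$ with $|s|\le\rho$. There is a continuous function $k$ with $|k(t)|\le C\e^{-\Phi_L(t)}$ such that
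\[
\Bigl\|\e^{\zeta|D|}f-\int_0^\infty k(t)\e^{tA}f\dd t\Bigr\|\le C\|f\|\qquad(f\in\PW).
\]
\end{lemma}

\begin{proof}
Put $c_\sigma=\cos(\pi\sigma/2)$. Since $\sigma(2-\sigma)<1$, we can choose $\vartheta$ with $\pi-\pi\sigma/2<\vartheta<\min\{\pi,\pi/(2\sigma)\}$. As $|\arg\zeta|\le(1-\sigma)\pi/2$, there is $c>0$ with $\re(\zeta z^{1/\sigma})\le-c|z|^{1/\sigma}$ on the rays $\arg z=\pm\sigma\vartheta$. We claim that
\begin{equation}\label{eq:sector}
\re(\zeta z^{1/\sigma})\le\rho\,(\re z/c_\sigma)^{1/\sigma}\qquad(|\arg z|\le\sigma\vartheta).
\end{equation}
Write $z^{1/\sigma}=r\e^{\ii\phi}$ and $\psi=|\phi|-(1-\sigma)\pi/2$. The left-hand side is at most $r(a\cos\phi+\rho|\sin\phi|)=r\rho\cos\psi/c_\sigma$, so we may assume $|\psi|<\pi/2$. Since $\sigma\psi+(1-\sigma)\pi\sigma/2=\sigma|\phi|$, the concavity of $\ln\cos$ gives $(\cos\psi)^\sigma c_\sigma^{1-\sigma}\le\cos(\sigma\phi)$. This proves \eqref{eq:sector}.

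For $b\ge0$ let $\Gamma_b$ be the boundary of $\{|\arg z|<\sigma\vartheta,\ \re z>b\}$, oriented upwards. Define
\[
k(t)=\frac1{2\pi\ii}\int_{\Gamma_b}\exp(\zeta z^{1/\sigma}-tz)\dd z\qquad(t\ge0),
\]
which does not depend on $b$. With $b=c_\sigma r^\sigma$, \eqref{eq:sector} yields
\[
|k(t)|\le C(1+r)\e^{\rho r-tc_\sigma r^\sigma}\le C\e^{Lr/2-tc_\sigma r^\sigma}\qquad(r\ge0).
\]
Hence $|k(t)|\le C\e^{-\Phi_L(t)}$ by \eqref{eq:Legendre}.

Let $0<w<b$. The integral of $\e^{-z}/(z-w)$ over $\Gamma_b$ vanishes. With $F(z)=\exp(\zeta z^{1/\sigma})-\e^{-z}$, the residue theorem therefore gives
\[
\int_0^\infty k(t)\e^{tw}\dd t=\frac1{2\pi\ii}\int_{\Gamma_b}\frac{F(z)}{z-w}\dd z=\exp(\zeta w^{1/\sigma})-\e^{-w}+\frac1{2\pi\ii}\int_{\Gamma_0}\frac{F(z)}{z-w}\dd z .
\]
We insert $w=|\xi|^\sigma$. It remains to show that the last integral belongs to $W$. The function $m=(1+|\xi|^\sigma)^{-1}=\int_0^\infty\e^{-t}\e^{-t|\xi|^\sigma}\dd t$ lies in $W$. By Wiener's lemma, so does $(z-|\xi|^\sigma)^{-1}=m/((z+1)m-1)$ for $z\in\Gamma_0\setminus\{0\}$. By scaling, its norm is at most $C/|z|$. Since $F(z)=O(|z|)$ at zero and $F$ decays exponentially along $\Gamma_0$, the integral converges in $W$.
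\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
By Proposition~\ref{prop:duality} it suffices to prove \eqref{eq:obs} for every $L>2\rho$. For $f\in\PW\setminus\{0\}$ put
\[
v(t)=\e^{tA}f,\qquad I=\int_0^\infty\e^{-\Phi_L(t)}\|v(t)\|_E\dd t .
\]
The constants below do not depend on $f$.

(i) Let $\sigma<1$ and $\beta=1/(1-\sigma)$. Fix $L_1\in(2\rho,L)$, write $\Phi_L(t)=ct^\beta$ and $\Phi_{L_1}(t)=c_1t^\beta$, and let $c<c_2<c_1$. We choose $K>0$, $M\ge1$ and $\varepsilon>0$, in this order, such that
\[
c_2(t+\tau)^\beta\le c_1t^\beta+K\tau^\beta\quad(t,\tau\ge0),\qquad\tfrac12M^\sigma\ge2^\beta K+2,\qquad\varepsilon M\le\min\{1,2^{-\beta}(c_2-c)\}.
\]
Let $\omega$ be given by Lemma~\ref{lem:transfer} for this $\varepsilon$, and let $a=\rho\tan(\pi\sigma/2)$. Lemma~\ref{lem:wave} for $g=\e^{a|D|}f$ and Lemma~\ref{lem:ML} for $L_1$ and each $s\in\Sigma$ show that
\[
\|J\e^{a|D|}f\|\le C\int_0^\infty\e^{-c_1t^\beta}\|v(t)\|_\omega\dd t+C\|f\|.
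\]
Together with Lemma~\ref{lem:absorb} for $F=\omega$ this gives $\|f\|\le C\int_0^\infty\e^{-c_1t^\beta}\|v(t)\|_\omega\dd t$. We apply this inequality to $v(\tau)$ in place of $f$ and obtain
\[
N:=\sup_{\tau\ge0}\e^{-K\tau^\beta}\|v(\tau)\|\le C\int_0^\infty\e^{-c_2t^\beta}\|v(t)\|_\omega\dd t .
\]
Note that $N<\infty$, since $v$ has exponential type.

Let $t_0\ge1$. We use Lemma~\ref{lem:transfer}(b) for $v(t)$, with $h=t+t_0$ and $\lambda=Mh^\beta$. Then $h\le\lambda^{1-\sigma}$, $\lambda^\sigma h=M^\sigma h^\beta$ and $\|v(t+h)\|\le N\e^{2^\beta Kh^\beta}$. By the choice of $M$ and $\varepsilon$,
\[
\|v(t)\|_\omega\le C\e^{(c_2-c)(t^\beta+t_0^\beta)}\|v(t)\|_E+CN\e^{-t_0^\beta},
\]
with $C$ independent of $t_0$. Thus $N\le C\e^{c_2t_0^\beta}I+C\e^{-t_0^\beta}N$. Fixing $t_0$ large, we conclude that $\|f\|\le N\le CI$.

(ii) Let $\sigma=1$ and $k=\pi/L$. Since $k\rho<\pi/2$, there are $\eta\in(0,1)$ and $\varepsilon>0$ with
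\[
\theta:=2\varepsilon\e^{2k+k\eta}+\e^{3k\eta}\sin(k\rho)<1 .
\]
Let $\omega$ be given by Lemma~\ref{lem:transfer} for this $\varepsilon$, and normalize $f$ by $I+\|f\|=1$. Then $\|v(t)\|\le1$ for $t\le0$. Since $v$ has exponential type, there is a smallest $N\ge1$ with $\|v(t)\|\le\exp(N\e^{kt})$ for all $t\in\R$. We bound $N$ by means of
\[
g(\zeta)=\ln\int_0^\eta\|v(\zeta+\tau)\|_\omega\dd\tau\qquad(\zeta\in\C).
\]
This is the logarithm of the norm of an entire function of exponential type with values in $L_1((0,\eta);L_q(\omega))$. So $g$ is subharmonic and grows at most linearly.

For $\tau\in[0,\eta]$ the operators $\e^{(\tau-2\eta\pm\ii L/2)|D|}$ are uniformly bounded. Hence
\[
g(t\pm\ii L/2)\le C+N\e^{2k\eta}\e^{kt}\qquad(t\in\R).
\]
On the real axis we use Lemma~\ref{lem:transfer}(b) with $h=1$ and $\lambda=2N\e^{k(t+2)}$. It gives $\|v(t+\tau)\|_\omega\le C\e^{\varepsilon\lambda}(\|v(t+\tau)\|_E+1)$ for $\tau\in[0,\eta]$. The normalization implies $\int_0^\eta\|v(t+\tau)\|_E\dd\tau\le1+\exp(\e^{k(t+1)})$. Therefore
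\[
g(t)\le C+(\e^k+2\varepsilon N\e^{2k})\e^{kt}\qquad(t\in\R).
\]
The functions $\e^{kt}\cos(ks)$ and $\e^{kt}\sin(k|s|)$ are harmonic and positive in the two strips $0<\pm s<L/2$. The Phragm\'en--Lindel\"of principle yields
\[
g(t+\ii s)\le C+\e^{kt}\bigl((\e^k+2\varepsilon N\e^{2k})\cos(ks)+N\e^{2k\eta}\sin(k|s|)\bigr)\qquad(|s|\le L/2).
\]
Let $t\ge0$. For $\tau\in[0,\eta]$ we have $\|v(t)\|\le C\|Jv(t+\eta+\tau)\|$. We apply Lemma~\ref{lem:wave} to $v(t+\eta+\tau)$, estimate the low frequencies by Lemma~\ref{lem:cutoff}, and integrate in $\tau$. This gives
\[
\|v(t)\|\le C\sum_{s\in\Sigma}\e^{g(t+\eta+\ii s)}+C\e^{\lambda_0t}\le\exp\bigl((C+\theta N)\e^{kt}\bigr).
\]
By minimality $N\le C+\theta N$, so $N\le C$. Undoing the normalization, we have shown that
\[
\|J\e^{|D|}f\|\le C\|v(1)\|\le C(I+\|f\|).
\]
Lemma~\ref{lem:absorb} with $F=E$ and $a=1$ now gives $\|f\|\le CI$.
\end{proof}

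\section{Application: the threshold for thick sets}\label{sec:thick}

\begin{definition}
The \emph{critical length} $L^*(E)$ is the infimum of all $L>0$ such that \eqref{eq:system} admits the profile $\Phi_L$. It may depend on $p$ and $\sigma$. We also put
\begin{align*}
\lb(E)&=\inf\Bigl\{L>0:\inf_{y}|E\cap B(y,L/2)|>0\Bigr\},\\
\ls(E)&=\inf\Bigl\{L>0:\inf_{y,\,|\nu|=1}\int_0^L\1_E(y+s\nu)\dd s>0\Bigr\},
\end{align*}
with the convention $\inf\emptyset=\infty$.
\end{definition}

Thus the profile $\Phi_L$ is admitted for every $L>L^*(E)$ and for no $L<L^*(E)$.

\begin{theorem}\label{thm:main}
Let $\sigma\in(0,1]$, $p\in(1,\infty)$, and let $E\subset\R^d$ be a Borel set. Then
\[
\lb(E)\le L^*(E)\le\ls(E),
\]
and $L^*(E)<\infty$ if and only if $E$ is thick.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:sufficient}. Suppose that $\Phi_L$ is admitted with $L<2R<\lb(E)$. Then there are translates $E_n$ of $E$ with $|E_n\cap B(0,R)|\to0$. Let $x_0\in L_p(\R^d)$. By translation invariance there are controls $u_n$ supported in $E_n$ whose trajectories start at $x_0$ and satisfy
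\[
\|x_n(t)\|_{L_p}+\|u_n(t)\|_{L_p}\le M\e^{-\Phi_L(t)}\|x_0\|_{L_p}.
\]
A subsequence of $(u_n)$ converges weak$^*$ in $L_\infty((0,\infty);L_p(\R^d))$ to some $u$. Since $\|u_n(t)\|_{L_1(B(0,R))}\le C|E_n\cap B(0,R)|^{1/q}$, the limit vanishes on $B(0,R)$. By Duhamel's formula, its trajectory $x(t)$ is the weak limit of $x_n(t)$ for every $t$, and so obeys the same bound. By Theorem~\ref{thm:limit}, $x_0$ is analytic near $0$. As $x_0$ was arbitrary, this is a contradiction, and the lower bound follows.

Finally, $E$ is thick if and only if $\lb(E)<\infty$, and thick sets have $L^*(E)<\infty$ by Proposition~\ref{prop:abstract} and Remark~\ref{rem:thick}.
\end{proof}

\begin{corollary}
Let $\sigma\in(0,1]$ and $p\in(1,\infty)$.
\begin{enumerate}
\item[(a)] If $d=1$, then $L^*(E)=\inf\{L>0:\inf_y|E\cap(y,y+L)|>0\}$ for every Borel set $E$.
\item[(b)] Let $\R^d\setminus E$ be a non-empty union of balls with mutual distances at least $\delta_0>0$. Then $L^*(E)$ is the supremum $\ell$ of their diameters.
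\end{enumerate}
In both cases the critical length is independent of $p$ and $\sigma$.
\end{corollary}

\begin{proof}
For $d=1$ the definitions of $\lb$ and $\ls$ coincide. In (b) clearly $\lb(E)\ge\ell$, so we may assume $\ell<\infty$. A segment of length $\ell+\varepsilon$ either meets at most one of the balls, or contains a piece of $E$ of length $\delta_0$. Hence $\ls(E)\le\ell$.
\end{proof}

On the line, the set $\Z+(-\delta,\delta)$ has critical length $1-2\delta$ for $\delta\in(0,1/2)$, which stays bounded as $\delta\to0$. This is no longer true in higher dimensions.

\begin{proposition}\label{prop:density}
Let $d\ge2$, $\sigma<1$, $p\in(1,\infty)$ and $E_\delta=\Z^d+B(0,\delta)$ for $\delta\in(0,1/2)$. Then $\lb(E_\delta)\le\sqrt d$, but $L^*(E_\delta)\to\infty$ as $\delta\to0$.
\end{proposition}

\begin{proof}
The first claim holds because every point is within distance $\sqrt d/2$ of $\Z^d$. Fix $L$ and suppose that \eqref{eq:obs} holds for $E_\delta$. By Proposition~\ref{prop:duality} it suffices to derive a contradiction for small $\delta$.

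Let $f$ be a trigonometric polynomial with frequencies in $2\pi\Z^d\setminus\{0\}$. Let $\psi\ne0$ be a Schwartz function in $\PW$, and put $\psi_R=R^{-d/q}\psi(\cdot/R)$. We have $\|\e^{tA}(\psi_Rf)\|\le C_f\e^{C_ft}$ for $R\ge1$, and $\|\e^{tA}(\psi_Rf)-\psi_R\e^{tA}f\|\to0$ as $R\to\infty$ for each $t$. Applying \eqref{eq:obs} to $\psi_Rf$ and passing to the limit, we obtain by periodicity
\begin{equation}\label{eq:periodic}
\|f\|_{[0,1]^d}\le C\int_0^\infty\e^{-\Phi_L(t)}\sup_{B(0,\delta)}|\e^{tA}f|\dd t .
\end{equation}

Let $\lambda$ be large. We consider $f$ with frequencies in $\lambda/2\le|\xi|\le\lambda$ whose coefficients have absolute sum $1$. The left-hand side of \eqref{eq:periodic} is then at least $c\lambda^{-d}$ with $c>0$. Choose $K\ge1$, independent of $\lambda$, such that $\Phi_L(t)\ge2t\lambda^\sigma$ for $t\ge T:=K\lambda^{1-\sigma}$. The integral over $(T,\infty)$ is at most $\e^{-\lambda}$.

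For $t\le T$ the function $\exp(tw^{\sigma/2})$ is holomorphic and bounded by $\e^{2K\lambda}$ in the disc $|w-\lambda^2|<\lambda^2$. Let $p_t$ be its Taylor polynomial at $\lambda^2$ of degree $n=\lceil K'\lambda\rceil$. If $K'$ is large in terms of $K$, the error on $[\lambda^2/4,\lambda^2]$ is at most $\e^{-\lambda}$. Put $m=\lfloor\varepsilon\lambda\rfloor$ and impose the linear conditions
\[
\partial^\alpha\Delta^jf(0)=0\qquad(\alpha_1\le1,\ |\alpha|\le m,\ j\le n+m).
\]
Their number is at most $2(m+1)^{d-1}(n+m+1)$. As $d\ge2$, we can fix $\varepsilon>0$, depending only on $K'$ and $d$, such that this is less than the number of available frequencies for all large $\lambda$. So some $f$ as above satisfies them.

Since $\partial_1^2=\Delta-\partial_2^2-\dots-\partial_d^2$, all derivatives of $p_t(-\Delta)f$ of order at most $m$ vanish at $0$. Its coefficients have absolute sum at most $2\e^{K\lambda}$. For $t\le T$ and $\delta\le\varepsilon/\e$, Taylor's formula gives
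\[
\sup_{B(0,\delta)}|\e^{tA}f|\le\e^{-\lambda}+2\e^{K\lambda}\frac{(\delta\lambda)^{m+1}}{(m+1)!}\le\e^{-\lambda}+2\e^{K\lambda}\Bigl(\frac{\e\delta}{\varepsilon}\Bigr)^{\varepsilon\lambda}.
\]
This is at most $3\e^{-\lambda}$ if $\delta$ is small in terms of $K$ and $\varepsilon$. Then \eqref{eq:periodic} implies $c\lambda^{-d}\le C(3T+1)\e^{-\lambda}$, which is false for large $\lambda$.
\end{proof}

\begin{remark}
For $p=1$, Theorem~\ref{thm:limit} and Remark~\ref{rem:thick} still give $2R\le L^*(E)<\infty$ whenever $E$ is thick and misses a ball of radius $R$. We have not proved the sharp upper bound in this case. We also do not decide whether the borderline profile $\Phi_{L^*(E)}$ is admitted. Finally, the exact value of $L^*(E)$ for general thick sets in dimension $d\ge2$ remains open. Since $\ls(E_\delta)=\infty$, Proposition~\ref{prop:density} shows that both inequalities in Theorem~\ref{thm:main} can be strict there.
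\end{remark}

\end{document}
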